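# Degree–Horizon Laws for Dropout Feedback in Stochastic Predictive Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article asks how high the degree of a control policy in the past packet dropouts must be for the policy to be nearly optimal over a horizon $N$. The plant is linear and stabilizable, the cost is quadratic with positive definite stage weights, and the dropouts are i.i.d. and acknowledged. For unconstrained controls, the required degree is bounded if the plant is Schur stable and of order $\log\log N$ if its spectral radius is one. If the spectral radius exceeds one and the plant is mean-square stabilizable, it is $(\theta_\star+o(1))N$ for an explicit $\theta_\star>0$. For Lyapunov stable plants with an eigenvalue on the unit circle, the worst-case loss of degree $k$ is a factor of order $N^{2^{-k-1}}$. Affine dropout feedback therefore lowers the loss from $N^{1/2}$ to $N^{1/4}$. For these plants and each fixed $k$, the exponent persists under any positive bound on the controls, with no noise or with nondegenerate noise of finite fourth moment. In the latter case, degree $O((\log\log N)^4)$ keeps the cost per stage bounded.

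## 1 Introduction

A controller that acts over an erasure channel with acknowledgements knows which of its commands were lost. A predictive controller can plan its reaction to these losses, but a general reaction over $N$ steps has exponentially many parameters. Mishra, Chatterjee and Quevedo [1] therefore proposed policies that are affine in the past dropouts and in the saturated past disturbances. Their class extends those of [2,3] and leads to convex quadratic programs, and its benefit is shown in [1] by simulation.

Affine dependence is the first step of a hierarchy, because every function of the dropouts is a polynomial in them. This raises two questions. How much of the value of the acknowledgements does a policy of degree $k$ recover? How must $k$ grow with $N$ to recover nearly all of it?

The two ends of the hierarchy have been studied. For unrestricted policies, the optimal cost obeys a modified Riccati recursion, and the critical loss probability of single-input plants is known [4,5]. Near-optimality of predictive control over full scenario trees is analysed in [6]. At the other end, Trodden and Li [7] recently showed for unstable plants that the optimal cost over open-loop sequences can increase with the horizon. They reduce the problem to a deterministic one whose input weights grow exponentially. Between these ends, there are numerical bounds on the loss of affine policies [8] and hierarchies of polynomial disturbance feedback [9]. We know of no earlier result that relates the degree in the dropouts to the horizon.

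Our contributions are the following:

- We compute the unconstrained optimum of every degree by a triangular family of Riccati recursions.
- For spectral radius one, we bound its growth in $N$ uniformly in the degree. The bounds match for Lyapunov stable plants and for single-input plants.
- For spectral radius above one, we find its exact exponential growth rate when the degree is a given fraction of $N$. These results give the three regimes of the abstract.
- For Lyapunov stable plants, we treat hard bounds on the controls and derive lower bounds for receding horizon implementations.

Sections 2 and 3 describe the plant and the policies, and §4 computes the optimal cost. The degree–horizon laws are stated in §5, bounded controls are treated in §6, and receding horizons in §7. Examples follow in §8 and open points in §9. All proofs are collected in Appendix A.

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the induced norm, and $|x|_X^2=x^\top Xx$. The spectral radius of $A$ is $\rho(A)$, and $\preceq$ is the semidefinite order. The positive constants $c,C$ may change from line to line. They may depend on the problem data, but not on the horizon or the degree unless this is indicated.

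## 2 Plant Model and Network Architecture

Consider the system
$$x_{t+1}=Ax_t+\nu_tBu_t+w_t,\qquad x_0=\bar x,\tag{1}$$
where

- (1-a) $x_t\in\mathbb R^d$, $u_t\in\mathbb R^m$, and $(A,B)$ is stabilizable;
- (1-b) the $\nu_t$ are i.i.d. Bernoulli variables with mean $p\in(0,1)$;
- (1-c) the $w_t$ are i.i.d., independent of $(\nu_t)$, with mean zero and covariance $W\succeq0$;
- (1-d) the controller observes the states and the acknowledgements, so at time $t$ it knows $\nu_s$ and $w_s$ for $s<t$.

This is the sequential protocol (TP1) of [1]. Given $Q\succ0$, $R\succ0$ and $Q_f\succeq0$, the cost is
$$\mathbb E\Big[\sum_{t=0}^{N-1}\big(|x_t|_Q^2+\nu_t|u_t|_R^2\big)+|x_N|_{Q_f}^2\Big].\tag{2}$$
We put $q=1-p$, $\sigma=q/p$ and $\xi_t=\nu_t/p-1$. Thus $\mathbb E\xi_t=0$ and $\mathbb E\xi_t^2=\sigma$.

**Remark 1.** In [1] the policy is recalculated every $N_r\le N$ steps, and the prediction treats the later steps as lossless. The cost (2) is the case $N_r=N$. General $N_r$ is considered in §7.

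## 3 Control Policy Classes

For $k\ge0$, let $\Pi_k$ consist of the policies
$$u_t=\sum_{S\subset\{0,\dots,t-1\},\ |S|\le k}f_{t,S}(w_0,\dots,w_{t-1})\prod_{s\in S}\nu_s$$
with square-integrable coefficients, which may depend on $\bar x$. Only the dependence on the dropouts is restricted. The class $\Pi_{N-1}$ contains every causal square-integrable policy. Let $J_N^k$ be the infimum of (2) over $\Pi_k$.

The policies of [1] have the form
$$u_t=\eta_t+\sum_{s<t}\big(\Theta_{t,s}\mathfrak e_s(w_s)+\Lambda_{t,s}\nu_s\big)\tag{3}$$
with bounded functions $\mathfrak e_s$. They lie in $\Pi_1$, and they exhaust $\Pi_1$ when $W=0$. The policies of [2] have $\Lambda=0$ and lie in $\Pi_0$. Lower bounds on $J^k_N$ apply to the cost (2) of these policies whatever constraints or sparsity penalties are used to select them.

## 4 Computational Aspects

For $X,Y\succeq0$ define
$$F(X,Y)=\min_L\Big\{Q+\tfrac1pL^\top RL+(A+BL)^\top X(A+BL)+\sigma L^\top B^\top YBL\Big\}.\tag{4}$$
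The minimum exists in the semidefinite order and is attained at
$$L=-\big(R/p+B^\top(X+\sigma Y)B\big)^{-1}B^\top XA.\tag{5}$$
The map $F$ is monotone in both arguments. Set $P_0^k=Q_f$ for all $k\ge-1$, and
$$P^{-1}_{n+1}=Q+A^\top P^{-1}_nA,\qquad P^k_{n+1}=F(P^k_n,P^{k-1}_n)\quad(k\ge0).\tag{6}$$
Superscripts on $P$ are always indices. Let $L_n^k$ be the minimizer in (6).

**Theorem 1.** *For all $k\ge0$ and $N\ge1$,*
$$J_N^k=\bar x^\top P_N^k\bar x+\sum_{n=0}^{N-1}\operatorname{tr}(WP_n^k).\tag{7}$$
*An optimal policy is $u_t=p^{-1}\sum_{j=0}^ka_t^j$ with $a_t^j=L^{k-j}_{N-1-t}z_t^j$, where*
$$\begin{aligned}z^0_{t+1}&=Az^0_t+Ba^0_t+w_t,& z_0^0&=\bar x,\\ z^j_{t+1}&=Az^j_t+Ba^j_t+\xi_tBa^{j-1}_t,& z_0^j&=0\quad(j\ge1).\end{aligned}\tag{8}$$

Each level of (8) corrects the transmission errors of the level below it, and the errors of level $k$ remain uncorrected. The optimum requires $O((k+1)N)$ Riccati steps.

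By (7), $P_n^k$ decreases in $k$. For $k\ge n-1$ it equals the unrestricted value $P_n^\star$, given by $P_0^\star=Q_f$ and $P^\star_{n+1}=F(P^\star_n,P^\star_n)$.

**Remark 2.** For $k=0$ and $W=0$, this is the reduction used in [7]. The proof rests on the biased Fourier expansion [10]; orthogonal expansions are used in a similar way for additive noise in [11]. Freezing the noise term at the previous iterate, as (6) does in $k$, is a known numerical method for stochastic Riccati equations [12]. Our main subject is the joint behaviour of (6) in $k$ and $n$.

## 5 Degree versus Horizon

### 5.1 Spectral radius one

Let $\ell$ be the size of the largest Jordan block of $A$ on the unit circle, so that $\ell=1$ means Lyapunov stability. For $b\ge1$ put
$$e_k(b)=(2b-1)\Big(1-\frac1{2b}\Big)^{k+1}.$$

**Theorem 2.** *Let $\rho(A)=1$. For all $k\ge0$ and $N\ge1$,*
$$cN^{2^{-k-1}}\le\|P_N^k\|\le CN^{e_k(\ell)}.$$
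*If $\ell=1$ or $m=1$, then also $\|P_N^k\|\ge cN^{e_k(\ell)}$.*

Taking $k=N-1$ shows that $P_N^\star$ is bounded. Also $P_N^\star\succeq Q$, so $\|P_N^k\|$ has the order of the worst-case ratio of $J_N^k$ to the unrestricted optimum.

### 5.2 Spectral radius above one

For $s>0$ let
$$\mathcal L_{L,s}(X)=(A+BL)^\top X(A+BL)+sL^\top B^\top XBL,$$
$$r(s)=\inf\{r>0:\ \mathcal L_{L,s}(X)\prec rX\text{ for some }X\succ0\text{ and some }L\}.$$
This is the least mean-square growth factor under linear feedback when the success probability is $1/(1+s)$. It can be computed by bisection on a linear matrix inequality. Mean-square stabilizability of (1) is the condition $r(\sigma)<1$.

**Theorem 3.** *Let $\rho(A)>1$. For $0<\theta\le1$,*
$$\lim_{N\to\infty}\frac1N\log\big\|P_N^{\lceil\theta N\rceil}\big\|=\max\Big\{0,\ \sup_{s\ge\sigma}\Big(\log r(s)-\theta\log\frac s\sigma\Big)\Big\}.$$
*If $k=o(N)$, then $N^{-1}\log\|P_N^k\|\to2\log\rho(A)$, which is the rate without control.*

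A policy of limited degree is thus tested against every channel worse than the actual one, with a discount proportional to the degree.

### 5.3 The required degree

Fix $\varepsilon>0$. Let $k_N$ be the least $k\ge0$ such that $P_n^k\preceq(1+\varepsilon)P_n^\star$ for all $n\le N$. By (7), this is the least degree that is optimal within a factor $1+\varepsilon$ for every $\bar x$, every $W$ and every horizon up to $N$.

**Theorem 4.** *As $N\to\infty$, the following hold.*

*(i) If $\rho(A)<1$, then $k_N=O(1)$.*

*(ii) If $\rho(A)=1$ and $\tau=2\ell/(2\ell-1)$, then*
$$\frac{\log\log N}{\log2}-O(1)\le k_N\le\frac{\log\log N}{\log\tau}+O(1).$$
*If $\ell=1$ or $m=1$, then $k_N=\log\log N/\log\tau+O(1)$.*

*(iii) If $\rho(A)>1$ and $r(\sigma)<1$, then*
$$\frac{k_N}N\to\theta_\star:=\sup_{s>\sigma}\frac{\log r(s)}{\log(s/\sigma)},\qquad 0<\theta_\star<p.$$

**Remark 3.** Let $(A,B)$ be reachable with $m=1$, and put $M(r)=\prod_i\max\{1,|\lambda_i|^2/r\}$, where the $\lambda_i$ are the eigenvalues of $A$. Such a plant is mean-square stabilizable if and only if $qM(1)<1$ [4,5]. Applying this criterion to $A/\sqrt r$ with success probability $1/(1+s)$ gives $M(r(s))=1+1/s$. Hence, in case (iii),
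$$\theta_\star=\sup_{1<r<\rho(A)^2}\frac{\log r}{\log\big(p/[q(M(r)-1)]\big)}.$$

## 6 Bounded Controls

We now turn to the plants and the constraint of [1]. Let $J^k_N(U)$ be the infimum of (2) over the policies in $\Pi_k$ with $\|u_t\|_\infty\le U$ almost surely for all $t$.

**Theorem 5.** *Let $A$ be Lyapunov stable with $\rho(A)=1$, and fix $U>0$ and $\bar x$.*

*(i) If $W=0$ and $A^t\bar x\not\to0$, then for all $k\ge0$ and $N\ge1$,*
$$cN^{2^{-k-1}}\le J_N^k(U)\le CN^{2^{-k-1}}.$$

*(ii) If $W\succ0$ and $\mathbb E|w_0|^4<\infty$, then for all $k\ge0$ and $N\ge2$,*
$$cN^{2^{-k-1}}\le J_N^k(U)/N\le C_kN^{2^{-k-1}},$$
*where $C_k$ may depend on $k$.*

*(iii) Under the hypotheses of (ii), $J_N^k(U)\le CN$ whenever $N\ge16$ and $k\ge C(\log\log N)^4$.*

In the noisy case, the least degree that keeps the cost per stage below a sufficiently large constant therefore lies between $\log_2\log N-O(1)$ and $O((\log\log N)^4)$.

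## 7 Receding Horizon Implementation

**Theorem 6.** *Let $A$ be Lyapunov stable with $\rho(A)=1$, and let $W\succ0$.*

*(i) Suppose that every $N_r\ge2$ steps a policy in $\Pi_k$ is selected, by any causal rule, and executed for $N_r$ steps. Then the expected cost per stage in each interval is at least $cN_r^{2^{-k-1}}$. For policies of the form (3) it is at least $c\sqrt{N_r}$, also under the repetitive protocol (TP2) of [1].*

*(ii) Let $A$ be orthogonal and $N\ge2$. If the policy of Theorem 1 is recomputed at every step and its first control is applied, then $\liminf_{t\to\infty}\mathbb E|x_t|^2\ge cN^{2^{-k-1}}$.*

By (i), the class (3) cannot reach the exponent $1/4$ of $\Pi_1$ under persistent noise. It lacks the products $\nu_sw_{s'}$ that appear in (8). By (ii), frequent recalculation does not remove the loss if dropouts are modelled over the whole horizon and no stability constraint is imposed. Part (ii) does not apply to the algorithm of [1], which has a lossless predicted tail and drift constraints.

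## 8 Examples

The plant simulated in [1] has an orthogonal system matrix. Without noise, and for $\bar x\ne0$, Theorem 5 gives costs of order $N^{1/2}$ for open-loop sequences, $N^{1/4}$ for affine dropout feedback and $N^{1/8}$ for quadratic dropout feedback.

For a single-input double integrator, the corresponding orders of $\|P^k_N\|$ are $N^{9/4}$, $N^{27/16}$ and $N^{81/64}$. The required degree is $\log\log N/\log(4/3)+O(1)$.

For a scalar plant $A=\lambda$ with $1<\lambda^2<1/q$, we have $r(s)=\lambda^2s/(1+s)$. Then $\theta_\star$ is the solution in $(0,p)$ of
$$\theta\log\frac\theta p+(1-\theta)\log\frac{1-\theta}q=\log\frac1{q\lambda^2}.$$
For $p=1/2$ and $\lambda^2=3/2$, this gives $\theta_\star\approx0.14$.

## 9 Epilogue

For Lyapunov stable plants with spectral radius one, each additional degree of dropout feedback takes a square root of the order of the loss. For spectral radius above one, no sublinear degree improves the exponential growth rate of the cost. Two quantities remain undetermined. One is the leading constant in Theorem 4(ii) when there are several inputs and $\ell>1$. The other is the exact order of the required degree when hard bounds and persistent noise are both present.

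## A Proofs

### A.1 The optimal cost

**Proof of Theorem 1.** Let $\mathcal H_j$ be the space of sums $\sum_{|S|=j}f_S\prod_{s\in S}\xi_s$, where the $f_S$ are square-integrable functions of the noise. These spaces are mutually orthogonal. If a random vector depends only on $(\nu_s,w_s)_{s<t}$, then so does its component in $\mathcal H_j$. Multiplication by $\xi_t$ maps that component into $\mathcal H_{j+1}$.

For a policy in $\Pi_k$, let $a_t^j$ and $z_t^j$ be the components of $pu_t$ and $x_t$ in $\mathcal H_j$. Since $\nu_tu_t=(1+\xi_t)pu_t$, they obey (8) for $0\le j\le k+1$, with $a^{k+1}=0$. All higher components vanish. The expected stage cost is
$$c_t=\sum_{j=0}^{k+1}\mathbb E\big[|z_t^j|_Q^2+|a_t^j|_{R/p}^2\big].\tag{9}$$
Put $V_t=\sum_{j=0}^{k+1}\mathbb E|z_t^j|^2_{P^{k-j}_{N-t}}$ and $n=N-1-t$. The variables $\xi_t$ and $w_t$ are centred and independent of the past, so
$$V_{t+1}=\sum_{j=0}^{k+1}\mathbb E|Az_t^j+Ba_t^j|^2_{P_n^{k-j}}+\sigma\sum_{j=0}^k\mathbb E|Ba_t^j|^2_{P_n^{k-j-1}}+\operatorname{tr}(WP_n^k).$$
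By (4) and (6), $c_t+V_{t+1}\ge V_t+\operatorname{tr}(WP_n^k)$. Equality holds if $a_t^j=L_n^{k-j}z_t^j$ for $j\le k$, and this choice defines a policy in $\Pi_k$. Summing over $t$ gives (7). ∎

### A.2 Spectral radius one

Throughout this subsection $\rho(A)=1$ and $\tau=2\ell/(2\ell-1)$.

**Lemma 7.** *Let $|\lambda|=1$, and let $y=y_1,\dots,y_b$ be a left Jordan chain, that is, $y\neq0$, $y^*A=\lambda y^*$ and $y_i^*A=\lambda y_i^*+y_{i-1}^*$ for $i\ge2$. Assume $b=1$ or $m=1$. Then*
$$x^\top P_n^kx\ge c\,n^{e_k(b)}|y^*x|^2\qquad(x\in\mathbb R^d,\ n\ge1,\ k\ge-1).$$

*Proof.* We first show that every trajectory of $z_{t+1}=Az_t+Ba_t$ satisfies, for all integers $T\ge1$,
$$\sum_{t<T}\big(|z_t|_Q^2+T^{2b}|y^*Ba_t|^2\big)\ge c_1T^{2b-1}|y^*z_0|^2.\tag{10}$$
For $T<b$ the term $|z_0|_Q^2$ suffices, so let $T\ge b$ and $h=\lfloor T/b\rfloor$. The function $t\mapsto\lambda^{-t}y_b^*A^tz_0$ is a polynomial whose $(b-1)$th difference with step $h$ has modulus $h^{b-1}|y^*z_0|$. Taking this difference at the starting points $0,\dots,h-1$ gives
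$$\sum_{t<T}|y_b^*A^tz_0|^2\ge cT^{2b-1}|y^*z_0|^2.$$
Stabilizability gives $y^*B\neq0$. Under either hypothesis we therefore have $|y_b^*A^tBa|\le C(t+1)^{b-1}|y^*Ba|$. By the Cauchy–Schwarz inequality,
$$\sum_{t<T}|y_b^*(z_t-A^tz_0)|^2\le CT^{2b}\sum_{t<T}|y^*Ba_t|^2.$$
The last two displays imply (10).

We now use induction on $k$, with a constant $c\le\min\{c_1,1/\sigma\}$, and write $e_k=e_k(b)$. The case $k=-1$ is (10) with $a=0$ and $T=n$.

For $k\ge0$, recursion (6) shows that $x^\top P_n^kx$ is the optimal deterministic cost from $z_0=x$, with input weight $R/p+\sigma B^\top P^{k-1}_{n-1-t}B$ at time $t$. For $t<\lfloor n/2\rfloor$, the input cost is at least $\omega|y^*Ba_t|^2$, where $\omega=\sigma c(n/2)^{e_{k-1}}$.

If $\omega\ge1$, apply (10) with $T=\lfloor\omega^{1/(2b)}\rfloor\le n/2$. If $\omega<1$, use $|x|_Q^2\ge c_1|y^*x|^2$. In both cases,
$$x^\top P_n^kx\ge c_12^{1-2b}\omega^{1-1/(2b)}|y^*x|^2\ge c_14^{1-2b}(\sigma c)^{1-1/(2b)}n^{e_k}|y^*x|^2.$$
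The constant on the right is at least $c$ once $c$ is small enough, independently of $k$. ∎

The upper bound uses low-gain responses [13].

**Lemma 8.** *For $0<g\le1$ there are real matrices $\Phi_t^g,\Psi_t^g$ with $\Phi^g_0=I$ and $\Phi^g_{t+1}=A\Phi^g_t+B\Psi^g_t$ such that, with $C$ independent of $g$,*
$$\sum_t\|\Phi_t^g\|^2\le Cg^{1-2\ell},\qquad\sum_t\|\Psi_t^g\|\le C,\qquad\sup_t\|\Psi_t^g\|\le Cg.$$

*Proof.* Choose $K$ such that $A_K=A+BK$ is Schur stable. Let $\lambda$ range over the distinct eigenvalues of $A$ on the unit circle, and define the real rational functions
$$\chi(z)=\prod_\lambda\Big(\frac{z-\lambda}{z-(1-g)\lambda}\Big)^\ell,\qquad \sum_t\Psi^g_tz^{-t}=(1-\chi(z))\,zK(zI-A_K)^{-1}.$$
Each fraction equals $1-g\lambda/(z-(1-g)\lambda)$. The impulse response of the subtracted term has absolute sum $1$ and maximum modulus $g$. Expanding the product and applying Young's inequality gives both bounds on $\Psi^g$.

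The resolvent identity yields
$$\sum_t\Phi^g_tz^{-t}=\chi(z)\,z(zI-A)^{-1}+(1-\chi(z))\,z(zI-A_K)^{-1}.$$
This function has no poles in $|z|\ge1$. On $|z|=1$ each fraction in $\chi$ has modulus at most $2$, and $\|(zI-A)^{-1}\|\le C\sum_\lambda|z-\lambda|^{-\ell}$. The function is therefore bounded by $C\sum_\lambda|z-(1-g)\lambda|^{-\ell}$.

The mean of $|z-(1-g)\lambda|^{-2\ell}$ over the circle is at most $g^{2-2\ell}/(1-(1-g)^2)\le g^{1-2\ell}$. Parseval's identity completes the proof. ∎

We next choose a doubly exponential schedule of gains. A similar balancing is used for batched bandits [14]. For processes as in (8), write
$$Z_j=\sum_{t\le N}\mathbb E|z_t^j|^2,\qquad E_j=\sum_{t<N}\mathbb E|a_t^j|^2.$$

**Lemma 9.** *Let $0<\gamma\le N^{-\tau^{-k-1}}$. Let $a^0$ be a causal function of the noise alone, with $Z_0\le S\gamma^{1-2\ell}$ and $E_0\le S\gamma$ for some $S$. There are gains $0<g_j\le\gamma^{\tau^j}$ such that the controls*
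$$a_t^j=\sum_{s<t}\Psi^{g_j}_{t-1-s}\,\xi_sBa_s^{j-1},\qquad1\le j\le k,\tag{11}$$
*give a policy $u=p^{-1}\sum_{j=0}^ka^j\in\Pi_k$ of cost at most $CS\gamma^{1-2\ell}$.*

*Proof.* By induction, $a_t^j\in\mathcal H_j$. The state $z^j$ is given by (11) with $\Phi$ in place of $\Psi$, and $z^{k+1}$ by the same sum with powers of $A$. The vectors $\xi_sBa_s^{j-1}$ are martingale differences. Lemma 8 and the bound $\|A^t\|\le C(t+1)^{\ell-1}$ thus give, for some $C_1\ge1$ and $1\le j\le k$,
$$E_j\le C_1g_jE_{j-1},\qquad Z_j\le C_1g_j^{1-2\ell}E_{j-1},\qquad Z_{k+1}\le C_1N^{2\ell-1}E_k.$$
Put $\gamma_j=\gamma^{\tau^j}$ and $g_j=\gamma_j/(2C_1)$. Since $\gamma_0\cdots\gamma_{j-1}=(\gamma_j/\gamma)^{2\ell-1}$, we obtain
$$E_{j-1}\le2^{1-j}S(\gamma_j/\gamma)^{2\ell-1}\qquad(1\le j\le k+1).$$
Hence $Z_j\le C2^{-j}S\gamma^{1-2\ell}$ for $1\le j\le k$. The same holds for $j=k+1$, because $N\gamma_{k+1}\le1$. By (9), the cost is at most $C\sum_j(Z_j+E_j)$. ∎

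**Proof of Theorem 2.** The lower bounds follow from Lemma 7 with $b=1$ and $b=\ell$. For the upper bound, let $W=0$, $\gamma=N^{-\tau^{-k-1}}$ and $a_t^0=\Psi_t^\gamma\bar x$. Lemma 9 applies with $S=C|\bar x|^2$, and $\gamma^{1-2\ell}=N^{e_k(\ell)}$. ∎

### A.3 Spectral radius above one

We compare (6) with exponential profiles in $k$, as in the theory of spreading speeds [15]. The slowly varying matrix in Lemma 11 is modelled on perturbed test functions [16].

With $K=(1+s)L$ we have
$$\mathcal L_{L,s}(X)=\tfrac s{1+s}A^\top XA+\tfrac1{1+s}(A+BK)^\top X(A+BK).\tag{12}$$
Dropping the second term, or taking $L=0$, gives
$$\tfrac s{1+s}\rho(A)^2\le r(s)\le\rho(A)^2.\tag{13}$$

**Lemma 10.** *For $s\ge\sigma$, $n\ge1$ and $k\ge-1$, we have $\|P_n^k\|\ge c(\sigma/s)^{k+1}r(s)^{n-1}$.*

*Proof.* For $X\succeq0$ let $H(X)=\min_L\mathcal L_{L,s}(X)$. The minimum is attained at $L=-(1+s)^{-1}(B^\top XB)^+B^\top XA$. The map $H$ is monotone and positively homogeneous, hence continuous on positive definite matrices.

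We have $P_1^k\succeq Q\succeq cI$, $A^\top XA\succeq H(X)$ and $F(X,(s/\sigma)X)\succeq H(X)$. Induction on $n$ therefore gives
$$P_n^k\succeq c(\sigma/s)^{k+1}H^{n-1}(I).$$

It remains to show that $\|H^n(I)\|\ge r(s)^n$. Suppose instead that $\|H^n(I)\|<r^n$ for some $0<r<r(s)$. Choose gains with $\mathcal L_{L_1,s}\cdots\mathcal L_{L_n,s}(I)=H^n(I)$, and extend them periodically.

The sequence defined by $X_0=0$ and $X_{j+1}=I+H(X_j)/r$ is increasing. It is bounded by the convergent series $\sum_{i\ge0}r^{-i}\mathcal L_{L_1,s}\cdots\mathcal L_{L_i,s}(I)$. Its limit $X\succeq I$ satisfies $H(X)=r(X-I)\prec rX$, which contradicts $r<r(s)$. ∎

**Lemma 11.** *Let $0<\theta\le1$ and $\alpha\ge0$ satisfy $r(\sigma e^\beta)<e^{\alpha+\theta\beta}$ for all $\beta\ge0$. Then $\|P_n^k\|\le Ce^{\alpha n}$ whenever $k\ge\theta n$, where $C$ may depend on $\theta$ and $\alpha$.*

*Proof.* In the variables $Y=X^{-1}$ and $Z=LY$, the inequality $\mathcal L_{L,s}(X)\prec rX$ with $X\succ0$ reads
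$$\begin{bmatrix}rY&(AY+BZ)^\top&\sqrt s\,(BZ)^\top\\AY+BZ&Y&0\\\sqrt s\,BZ&0&Y\end{bmatrix}\succ0.$$
Take $s=\sigma e^\beta$ and $r=e^{\alpha+\theta\beta}$. For each $\beta\ge0$ the solution set is nonempty and convex, and each solution remains one for nearby $\beta$. A single solution with $Z=0$ serves for all large $\beta$.

A finite partition of unity thus gives continuous solutions $X(\beta)\succ0$ and $L(\beta)$ such that, beyond some $\beta_1$, $X$ is constant and $L=0$. By compactness of $[0,\beta_1]$, there is $\eta>0$ with
$$\mathcal L_{L(\beta),\sigma e^\beta}(X(\beta))\preceq e^{\alpha+\theta\beta-\eta}X(\beta)\qquad(\beta\ge0).\tag{14}$$

Choose $0<\delta\le\eta/2$ such that $X(\beta')\preceq e^{\eta/4}X(\beta)$ whenever $|\beta'-\beta|\le\delta$. Let $f(y)=\frac\delta2\max\{y,0\}^2$ and $y_{n,k}=\beta_1/\delta+\theta n-k$. Define
$$\widehat P_n^k=C_2\,e^{\alpha n+f(y_{n,k})}X\big(f'(y_{n,k})\big).$$
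Take $C_2$ so large that, for all $\beta$,
$$Q_f\preceq C_2X(\beta),\qquad Q+\tfrac1pL(\beta)^\top RL(\beta)\preceq(1-e^{-\eta/2})C_2X(\beta).$$

We prove $P_n^k\preceq\widehat P_n^k$ for all $k\ge-1$ by induction on $n$. It holds for $n=0$. For the inductive step, put $\beta=f'(y_{n+1,k})$ and $L=L(\beta)$. Apply the inequality $f(y+h)\le f(y)+f'(y)h+\delta h^2/2$ with $h=-\theta$ and $h=1-\theta$. Since $f'$ is $\delta$-Lipschitz, we get
$$\widehat P_n^k\preceq e^{-\alpha-\theta\beta+\eta/2}\widehat P_{n+1}^k,\qquad\widehat P_n^{k-1}\preceq e^{\beta}e^{-\alpha-\theta\beta+\eta/2}\widehat P_{n+1}^k.$$
Insert the gain $L$ in (4) and use (14):
$$P_{n+1}^k\preceq Q+\tfrac1pL^\top RL+e^{-\eta/2}\widehat P_{n+1}^k\preceq\widehat P_{n+1}^k.$$
This also covers $k=-1$, since then $\beta\ge\beta_1$ and $L=0$. Finally, $f(y_{n,k})\le f(\beta_1/\delta)$ when $k\ge\theta n$. ∎

**Proof of Theorem 3.** Lemma 10 and $P_N^k\succeq Q$ give the lower bound. Lemma 11 applies to every $\alpha$ above the stated limit and gives the upper bound. For $k=o(N)$, use Lemma 10, let $s\to\infty$ in (13), and note that $P_N^k\preceq P_N^{-1}$. ∎

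### A.4 The required degree

**Proof of Theorem 4.** We first locate $\theta_\star$ in case (iii). It is positive by (13). For $s\ge\sigma$, keeping $K$ fixed in (12) shows that $r(s)\le r(\sigma)s/(q(1+s))$. Hence
$$\log r(\sigma e^\beta)\le\min\{2\log\rho(A),\ \log r(\sigma)+p\beta\}.$$
Since $r(\sigma)<1$, this implies $\theta_\star<p$.

In each case there is a degree $k(N)$ with $\|P_n^{k(N)}\|\le C$ for all $n\le N$:

- In (i), take $k(N)=0$, since the uncontrolled cost is bounded.
- In (ii), take $k(N)=\lceil\log\log N/\log\tau\rceil$ and use Theorem 2.
- In (iii), take $k(N)=\lceil\theta N\rceil$ for any $\theta\in(\theta_\star,1]$ and use Lemma 11 with $\alpha=0$.

In particular $P_n^\star$ is bounded, so $Q\succeq(1-\mu)P_n^\star$ for some $\mu\in(0,1)$ and all $n$. Also, $P_n^{k(N)}\preceq CP_n^\star$ for $n\le N$.

If $P_n^k\preceq(1+\delta)P_n^\star$ for all $n\le N$, then
$$P_{n+1}^{k+1}\preceq F\big((1+\delta)P_n^\star,(1+\delta)P_n^\star\big)\preceq(1+\delta)P_{n+1}^\star-\delta Q\preceq(1+\mu\delta)P_{n+1}^\star.$$
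Iterating this a bounded number of times gives $k_N\le k(N)+O(1)$, which proves the upper bounds.

Conversely, $\|P_N^{k_N}\|$ is bounded. In case (ii), Theorem 2 forces $2^{-k_N}\log N=O(1)$, and $\tau^{-k_N}\log N=O(1)$ if $\ell=1$ or $m=1$. In case (iii), the limit in Theorem 3 is positive for $0<\theta<\theta_\star$. Thus $k_N>\theta N$ for all large $N$. ∎

### A.5 Bounded controls

Here $A$ is Lyapunov stable with $\rho(A)=1$. As in [1], choose coordinates in which $A=\operatorname{diag}(A_o,A_s)$, with $A_o$ orthogonal and $A_s$ Schur stable. Choose $\kappa$ such that $\mathrm R_\kappa=[A_o^{\kappa-1}B_o\ \cdots\ B_o]$ has full row rank. The stable part of the state is mean-square bounded under any bounded input.

The next lemma uses a low-gain version of the saturated controller of [17].

**Lemma 12.** *Let $\mathbb E|w_0|^4<\infty$ and $0<\upsilon\le1$. For $0<g\le1$ there is a causal function $a^0$ of the noise such that*
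$$|a_t^0|\le\|\mathrm R_\kappa^+\|\upsilon,\qquad Z_0\le C_\upsilon N/g,\qquad E_0\le C_\upsilon Ng.$$

*Proof.* Let $\zeta_i$ be the orthogonal part of $z^0_{\kappa i}$, and let $\vartheta_i=\min\{g,\upsilon/|\zeta_i|\}$. Over the next $\kappa$ steps apply the stacked control $-\mathrm R_\kappa^+A_o^\kappa\vartheta_i\zeta_i$. Then $\zeta_{i+1}$ is the sum of $(1-\vartheta_i)A_o^\kappa\zeta_i$ and an independent centred vector with bounded fourth moment. Therefore
$$\mathbb E\big[|\zeta_{i+1}|^4\mid\zeta_i\big]\le(1-\vartheta_i)|\zeta_i|^4+C_0(|\zeta_i|^2+1)\le|\zeta_i|^4-|\zeta_i|^2+C_\upsilon/g.$$
The second inequality holds because $\vartheta_i|\zeta_i|^2\ge C_0+1$ unless $|\zeta_i|^2\le C_\upsilon/g$.

Summation gives $\sum_{i\le N/\kappa}\mathbb E|\zeta_i|^2\le C_\upsilon N/g$. Within block $i$ we have $|a_t^0|\le Cg|\zeta_i|$ and $\mathbb E|z_t^0|^2\le C(\mathbb E|\zeta_i|^2+1)$. The claims follow. ∎

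When $k$ grows, the levels of the cascade can add up to a large control on rare dropout patterns. The next lemma prevents this with polynomial gates. Put $b_t=A_o^{-t-1}B_o$.

**Lemma 13.** *There is a constant $C$ with the following property. For every deterministic sequence $(y_t)$ with $|y_t|\le1$, there are controls such that, for all $t$,*
$$|u_t|\le C\ \text{ for every dropout pattern},\qquad\mathbb E\Big|\sum_{s<t}(y_s-\nu_sb_su_s)\Big|^2\le C.$$
*Each $u_t$ is a polynomial of degree at most $C(\log\log(t+16))^4$ in $\nu_0,\dots,\nu_{t-1}$, with coefficients that are Borel functions of $y_0,\dots,y_{t-1}$.*

*Proof.* **Step 1: sending one vector.** On an interval of $n\ge\kappa$ steps, start from the identity and set
$$\Xi_{t+1}=(I-\alpha\nu_tb_tb_t^\top)\Xi_t,\qquad\alpha=\|B_o\|^{-2}.$$
All $\Xi_t$ have norm at most one. Let $\Xi$ be the final value, so that $\mathbb E\Xi$ is a product of the matrices $I-\alpha pb_tb_t^\top$.

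If $\kappa$ consecutive factors preserve the norm of $v$, then $b_t^\top v=0$ at all these times, and so $v=0$. All products of $\kappa$ consecutive factors are orthogonally similar. Thus $\|\mathbb E\Xi\|\le c_0^{\lfloor n/\kappa\rfloor}$ for some $c_0<1$.

The controls $u_t=\alpha b_t^\top\Xi_t(I-\mathbb E\Xi)^{-1}v$ deliver
$$\sum_t\nu_tb_tu_t=(I-M)v,\qquad M=(\Xi-\mathbb E\Xi)(I-\mathbb E\Xi)^{-1}.$$
These controls, and all partial sums of the delivery, have norm at most $C|v|$. Moreover, $\mathbb EM=0$ and $\|M\|\le1+Cc_0^{\lfloor n/\kappa\rfloor}$.

**Step 2: the levels.** For $j\ge0$ let $\delta_j=(j+1)^{-2}$. Choose a power of two $n_j\ge\kappa$ such that $n_j\le C\log(j+2)$ and $\|M\|\le1+\delta_j$ for $n=n_j$. Let
$$T_j=2^{j_1+j+\lfloor(9/8)^j\rfloor},$$
where the integer $j_1$ is so large that $n_j\le T_j$ for all $j$. Then $2T_j\le T_{j+1}\le CT_j^{9/8}$. Put $I_i^j=[iT_j,(i+1)T_j)$.

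During $I_i^j$, level $j$ collects a vector $v_i^j$. We set $v_i^0=\sum_{t\in I_i^0}y_t$, and $v_i^j=0$ for $i<0$. During $I_{i+1}^j$, the level sends $\gamma_i^jv_i^j$ in $T_j/n_j$ equal parts by Step 1. The scalar gate $\gamma_i^j$ is defined below. The undelivered remainder is $G_i^jv_i^j$, where
$$G_i^j=(1-\gamma_i^j)I+\gamma_i^j\bar M_i^j$$
and $\bar M_i^j$ is the average of the corresponding matrices $M$. At the end of $I_{i+1}^j$, this remainder passes to level $j+1$:
$$v_i^{j+1}=\sum_{i':\,I^j_{i'+1}\subset I_i^{j+1}}G_{i'}^jv_{i'}^j.$$
The control $u_t$ is the sum of the controls of all levels.

We will prove by induction on $j$ that
$$0\le\gamma_i^j\le1+\delta_j.\tag{15}$$
Assume this for the levels below $j$. Each such level $l$ then has $\|G_i^l\|\le1+4\delta_l$. With $K=\prod_l(1+4\delta_l)<\infty$, it follows that $|v_i^l|\le KT_l$ for $l\le j$.

Let $h=\lfloor j^{1/9}\rfloor$. The vector $v_i^j$ is a sum of $T_j/T_h$ consecutive vectors $v_{i'}^h$, each multiplied by a matrix of norm at most $K$. Let $\mu$ be the average of $|v_{i'}^h|^2/(2K^2T_h^2)$ over these vectors. Then
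$$0\le\mu\le\tfrac12,\qquad|v_i^j|\le\sqrt2K^2T_j\sqrt\mu.\tag{16}$$
For a constant $j_0$ chosen below, set $\gamma_i^j=1$ if $j<j_0$. Otherwise set
$$\gamma_i^j=\Big(\frac{1-\mu}{1-\mathbb E\mu}\Big)^{m_j},\qquad m_j=\lceil j^{5/2}\rceil.$$

By induction, $v_i^j$ and $\gamma_i^j$ depend only on the pairs $(\nu_t,y_t)$ with $iT_j-\sum_{l<j}T_l\le t<(i+1)T_j$. This window lies in $I_{i-1}^j\cup I_i^j$. The construction is therefore causal, and $\bar M_i^j$ is independent of $(\gamma_i^j,v_i^j)$.

**Step 3: mean-square bounds.** Write $\|\cdot\|_2$ for the $L^2$ norm, and let $s_j=\sup_i\|v_i^j\|_2$. The terms of $\mu$ with even index are independent, as are those with odd index. Hoeffding's inequality gives, for large $j$,
$$\mathbb P\big(|\mu-\mathbb E\mu|>T_j^{-1/3}\big)\le4\exp\big(-2T_j^{1/3}/T_h\big)\le T_j^{-3}.$$
Outside this event, $|1-\gamma_i^j|\le\exp(2m_jT_j^{-1/3})-1\le T_j^{-1/4}$ for large $j$. Take $j_0$ beyond both thresholds. If (15) also holds at level $j$, then
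$$\|G_i^jv_i^j\|_2\le T_j^{-1/4}s_j+KT_j^{-1/2}+4(n_j/T_j)^{1/2}s_j.$$
The last term arises because $\bar M_i^j$ is an average of independent centred matrices of norm at most $2$.

Adding $T_{j+1}/T_j$ such terms shows that $s_j\le\bar s_j$ as long as (15) holds below level $j$, where
$$\bar s_0=T_0,\qquad\bar s_{j+1}=CT_j^{-1/8}(\bar s_j+1).$$
The same bound holds for every partial sum collected by level $j$ within a block. The sequence $(\bar s_j)$ is summable and does not depend on $j_0$.

In particular $\mathbb E\mu\le C/T_h^2$. Since $T_h$ grows faster than every power of $j$, a large enough $j_0$ ensures that
$$(1-\mathbb E\mu)^{-m_j}\le\exp(Cm_j/T_h^2)\le1+\delta_j\qquad(j\ge j_0).$$
This proves (15) at level $j$ and closes the induction.

**Step 4: conclusion.** At time $t\in I_i^j$, the backlog of level $j$ consists of a partial sum of $v_i^j$ and the part of $v_{i-1}^j$ not yet delivered. Its $L^2$ norm is at most $C\bar s_j$. The backlogs add up to $\sum_{s<t}(y_s-\nu_sb_su_s)$, which proves the mean-square bound.

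By (16), the control of a level $j\ge j_0$ has norm at most
$$Cn_j\sqrt\mu\,(1-\mu)^{m_j}\le Cn_jm_j^{-1/2}.$$
This is summable in $j$. Each of the finitely many lower levels contributes at most $CKn_j$. Hence $|u_t|\le C$.

Finally, define $D_0=0$ and $D_{j+1}=D_j+n_j+2m_jD_{\lfloor j^{1/9}\rfloor}$. Then $D_j$ bounds the degrees of $v_i^j$ and of the controls of all lower levels. Since $5/2+4/9<3$, induction gives $D_j\le Cj^4$. Only the levels with $T_j\le t$ act at time $t$, and these have $j\le C\log\log(t+16)$. ∎

**Proof of Theorem 5.** The lower bounds follow from (7) and Lemma 7 with $b=1$. In (i), some left eigenvector with eigenvalue on the unit circle has $y^*\bar x\ne0$. In (ii), we have $\operatorname{tr}(WP_n^k)\ge cn^{2^{-k-1}}$ for $n\ge1$.

For the upper bound in (i), apply Lemma 9 with $\gamma=\bar\gamma N^{-2^{-k-1}}$, where $0<\bar\gamma<1$, and with $a_t^0=\Psi_t^\gamma\bar x$. Lemma 8 and (11) give $\sum_t|a_t^j|\le C^{j+1}|\bar x|$ for every dropout pattern. Consequently,
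$$p|u_t|\le|\bar x|\sum_{j\ge0}C^{j+1}\bar\gamma^{2^j}.$$
This is at most $pU$ for a small $\bar\gamma$ that does not depend on $k$ or $N$.

For (ii), apply Lemma 9 with $\gamma=N^{-2^{-k-1}}$, taking $a^0$ from Lemma 12 with $g=\gamma$, and $S=C_\upsilon N$. By (11) and Lemma 8, $|a_t^j|\le C^{j+1}\upsilon$. The constraint therefore holds for a small $\upsilon$ that depends on $k$.

For (iii), take $a^0$ from Lemma 12 with $g=1$, and put $\upsilon'=\|B_o\|\|\mathrm R_\kappa^+\|\upsilon$. Conditionally on the noise, apply Lemma 13 to $y_t=b_ta_t^0/\upsilon'$, and multiply its controls by $\upsilon'$. The resulting policy is causal and has the stated degree. It obeys the constraint for a small $\upsilon$ independent of $N$.

The orthogonal part of $z_t^0-x_t$ equals $A_o^t\sum_{s<t}(b_sa_s^0-\nu_sb_su_s)$, so it is mean-square bounded. Since $Z_0\le CN$, the cost is at most $CN$. ∎

### A.6 Receding horizons

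**Proof of Theorem 6.** (i) Condition on the history at the start of an interval. The first claim follows from (7) and Lemma 7, with $N=N_r$ and $Q_f=0$.

Now consider (3). Under either protocol of [1], the applied control is a function of the dropouts alone plus $\nu_t\sum_{s<t}\Theta_{t,s}\mathfrak e_s(w_s)$. Subtract from the states and the applied controls their conditional expectations given all dropouts. This does not increase the expected quadratic cost. What remains is a trajectory of (1) from the origin under a policy in $\Pi_0$, so the bound for $k=0$ applies.

(ii) Let $n=N-1$, $X=P_n^k$ and $Y=P_n^{k-1}$. Summing Lemma 7 over an orthonormal basis of complex left eigenvectors gives $Y\succeq cn^{2^{-k}}I$. Theorem 2 gives $\|X\|\le Cn^{2^{-k-1}}$. By (5), the vector $a=L_n^kx$ satisfies
$$\sigma|Ba|_Y^2\le-(Ba)^\top XAx\le\|X\|\,|Ba|\,|x|.$$
Hence $|Ba|\le\delta|x|$ with $\delta=Cn^{-2^{-k-1}}$. The closed loop therefore obeys
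$$\mathbb E|x_{t+1}|^2\ge\max\{1-2\delta,0\}\,\mathbb E|x_t|^2+\operatorname{tr}W,$$
and so $\liminf_t\mathbb E|x_t|^2\ge\operatorname{tr}W/(2\delta)$. ∎
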